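# Concave Multi-Armed Bandits in One Dimension: A Short Proof of the PAC Bound

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In a stochastic bandit problem a learner compares actions, called arms, through the random rewards they produce [1]. If the expected rewards depend concavely on the arm, most arms never need to be tried. For $n$ equally spaced 1-subgaussian arms with concave expectations and $0<\varepsilon\le 1$, Szögi [2] showed that

$$\mathcal O\left(\frac1{\varepsilon^2}\left((\log n)^2+\log n\cdot\log\frac1\delta\right)\right) \tag{1}$$

samples suffice to find an $\varepsilon$-optimal arm with probability at least $1-\delta$.

This paper proves that guarantee under the same assumptions, using a simpler algorithm in place of the one in [2]. The proof consists of one union bound and one application of concavity, with no case distinction. The two companion results of [2], for bounded increments and for Lipschitz functions on $[0,1]$, follow by restriction to a grid.

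## II. Multi-armed Bandits

Let $\mathcal A$ be the set of arms. Sampling $a\in\mathcal A$ produces a fresh, independent reward from a fixed unknown distribution with expectation $f(a)$. Throughout, $\varepsilon>0$ and $0<\delta<1$.

**Definition 1.** *An arm $a$ is $\varepsilon$-optimal if $f(z)\le f(a)+\varepsilon$ for every $z\in\mathcal A$.*

**Definition 2.** *An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ if it never draws more than $T$ samples and its output is $\varepsilon$-optimal with probability at least $1-\delta$.*

For $n$ unrelated arms with binary rewards and small $\varepsilon$ and $\delta$, the best possible sample complexity has order $(n/\varepsilon^2)\log(1/\delta)$ [3], [4].

## III. Subgaussian Random Variables

**Definition 3.** *An arm is 1-subgaussian if its reward $X$ satisfies*

$$\mathbb E\left[\exp(\lambda(X-\mathbb EX))\right]\le\exp(\lambda^2/2)\quad\forall\,\lambda\in\mathbb R.$$

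The only outside result used in the proofs is the standard tail bound [1, Corollary 5.5].

**Statement 1.** *If $\hat\mu$ is the average of $N$ independent rewards of a 1-subgaussian arm with expectation $\mu$, then for every $\eta>0$,*

$$\mathbb P(|\hat\mu-\mu|\ge\eta)\le2\exp(-N\eta^2/2).$$

## IV. Arms with a Concave Structure

The algorithm of [2] removes arms only when it is confident that the optimal arm survives. It therefore needs extra rules for comparisons that are too close to call. Its analysis uses six branches, two accuracy levels, nine lemmas and a separate reduction when $n-1$ is not a power of two.

Confidence tests were used earlier by Agarwal et al. [5] for cumulative regret, and by Zhang, Zheng and Lavaei [6] for the present finite problem. Better rates than (1) are known through longer arguments. In [6] the bound $\mathcal O(\varepsilon^{-2}\log(n/\delta))$ is obtained for small $\delta$. Carpentier et al. [7] minimize a convex $f:[0,1]\to[0,1]$ with expected error $\mathcal O(1/\sqrt T)$ from $T$ samples.

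The closest earlier argument, and the shortest one we know, is due to Cohen, Lee, Miller, Pachocki and Sidford [8, Lemma 33]. Their result is stated here only for comparison.

**Statement 2.** *Let $f$ be convex and $L$-Lipschitz on $[a,b]$, and let $|g-f|\le\eta$. Then $\mathcal O(\log(L(b-a)/\eta))$ evaluations of $g$ suffice to find a point $x$ with $f(x)\le\min f+4\eta$.*

They run a ternary search and keep a separate record of the best value observed. Their proof reduces the claim to the existence of a nearly optimal queried point, and then splits into two cases. If a minimizer survives to the last interval, the Lipschitz condition is used. If it is cut off, convexity is used. With sample means as $g$, this gives the Lipschitz result of [2]. The finite problem needs further work, because the queries are not integers and their number depends on $L$.

Two ideas below come from [8]: returning the best observed value, and extending a chord to bound the value of a point that has been cut off. The search rule is also classical. It is compass search [9] with the step halved in every round, also known as interval halving. Versions of it are analyzed in [10] for strongly convex functions, and in [11, Section 4] for inexact values, where an error is charged to each round.

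The contribution here is the analysis in Lemma 2. Under this search rule the current arm is itself the record, all queries are integers, and every arm other than the output is cut off in some round. One inequality therefore covers all of them. No Lipschitz case, intermediate nearly optimal point or passage from real to integer queries is needed.

## V. Finitely Many Arms with a Concave Structure

**Assumption 1.** *The arms are $0,1,\dots,n-1$, where $n\ge1$ is arbitrary.*

**Assumption 2.** *The expectations are the values of an unknown concave function $f:[0,n-1]\to\mathbb R$.*

**Assumption 3.** *Every arm is 1-subgaussian.*

Algorithm 1 looks one step to the left and one step to the right, moves to the best of the three arms, and halves the step. It never samples the current arm again.

**Algorithm 1**

> **Input:** $\varepsilon>0$, $0<\delta<1$
>
> 1. Set $m=\lceil\log_2n\rceil$, $N=\left\lceil\dfrac{32}{\varepsilon^2}\log\dfrac{4m+2}{\delta}\right\rceil$, and $h_k=2^{m-k}$ for $0\le k\le m$.
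> 2. Set $x_0=0$ and sample this arm $N$ times.
> 3. **For** $k=1,\dots,m$:
>    - Sample each of $x_{k-1}-h_k$ and $x_{k-1}+h_k$ that is an arm $N$ times.
>    - Let $x_k$ be an arm with the highest sample mean among these arms and $x_{k-1}$.
> 4. **Return** $x_m$.

By induction, $x_k$ is a multiple of $h_k$. The arms sampled in round $k$ are odd multiples of $h_k$, so they have not been sampled before. Thus each sampled arm $a$ has a single sample mean $\hat\mu(a)$, and

$$\hat\mu(x_0)\le\hat\mu(x_1)\le\dots\le\hat\mu(x_m). \tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 is $(\varepsilon,\delta)$-PAC with sample complexity*

$$(2m+1)\left\lceil\frac{32}{\varepsilon^2}\log\frac{4m+2}{\delta}\right\rceil,\qquad m=\lceil\log_2n\rceil.$$

**Lemma 1.** *With probability at least $1-\delta$, every sampled arm $a$ satisfies $|\hat\mu(a)-f(a)|\le\varepsilon/4$.*

*Proof.* At most $2m+1$ sample means are formed, each from $N$ fresh rewards. Given the earlier rewards, Statement 1 shows that each violates the bound with probability at most $2\exp(-N\varepsilon^2/32)\le\delta/(2m+1)$. A union bound finishes the proof. □

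**Lemma 2.** *If every sampled arm $a$ satisfies $|\hat\mu(a)-f(a)|\le\eta$, then $x_m$ is $4\eta$-optimal.*

*Proof.* Let $z\ne x_m$ be an arm. Since $|z-x_0|<h_0$ and $|z-x_m|\ge1=h_m$, there is a round $k$ with

$$|z-x_{k-1}|<2h_k\quad\text{and}\quad|z-x_k|\ge h_k.$$

Round $z$ toward $x_k$ to a multiple $y$ of $h_k$. Then $|z-y|<h_k\le|y-x_k|$, so $z=y+t(y-x_k)$ with $0\le t<1$.

The integer $y$ lies between the arms $x_k$ and $z$, both of which are at distance less than $2h_k$ from $x_{k-1}$. Hence $y$ is one of the arms $x_{k-1}$, $x_{k-1}\pm h_k$ compared in round $k$, and $\hat\mu(y)\le\hat\mu(x_k)$. By concavity and (2),

$$\begin{aligned}
f(z)&\le(1+t)f(y)-tf(x_k)\\
&\le(1+t)\bigl(\hat\mu(x_k)+\eta\bigr)-t\bigl(\hat\mu(x_k)-\eta\bigr)\\
&\le\hat\mu(x_k)+3\eta\;\le\;\hat\mu(x_m)+3\eta\;\le\;f(x_m)+4\eta. \qquad\square
\end{aligned}$$

The algorithm draws at most $(2m+1)N$ samples, so the two lemmas with $\eta=\varepsilon/4$ prove Theorem 1.

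**Remark 1.** *For $n\ge2$ and $\varepsilon\le1$, the bound of Theorem 1 is*

$$\mathcal O\left(\frac m{\varepsilon^2}\log\frac{2m}\delta\right).$$

*Since $\log(2m)\le m$, this gives (1), which is the guarantee of Theorems 4 and 5 of [2] and of their extension to general $n$. The condition $\varepsilon\le1$ only absorbs the $\mathcal O(m)$ samples caused by rounding $N$ up. The same term is absorbed in [2], and Theorem 1 itself holds for every $\varepsilon>0$.*

If the expectations are known to change slowly, a subset of the arms is enough.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\varepsilon\le1$, and that $|f(i)-f(i-1)|\le\Delta$ for $1\le i<n$ with a known $\Delta>0$. Then there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity*

$$\mathcal O\left(\frac\ell{\varepsilon^2}\log\frac{2\ell}\delta\right),\qquad\ell=\max\left\{1,\left\lfloor\log_2\frac n{2\lfloor\varepsilon/\Delta\rfloor+1}\right\rfloor\right\}.$$

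*Proof.* Let $u=\lfloor\varepsilon/(2\Delta)\rfloor+1$ and keep the $\lceil n/u\rceil$ arms $0,u,2u,\dots$. Every arm is within distance $u-1$ of a kept arm, so the best expectation drops by at most $(u-1)\Delta\le\varepsilon/2$. The function $j\mapsto f(ju)$ is concave. By Theorem 1, running Algorithm 1 on the kept arms with accuracy $\varepsilon/2$ is therefore $(\varepsilon,\delta)$-PAC for the original problem.

The integer $4u$ exceeds $2\varepsilon/\Delta$, so $4u\ge2\lfloor\varepsilon/\Delta\rfloor+1$. Thus $n/u<2^{\ell+3}$, and the run has $m\le\ell+3$. □

## VI. Lipschitz Continuous Case

**Assumption 4.** *The set of arms is $[0,1]$. The expectations are given by an unknown concave function $f$ that is $L$-Lipschitz for a known $L>0$.*

If $L\le2\varepsilon$, the arm $1/2$ is $\varepsilon$-optimal and no samples are needed.

**Theorem 3.** *Under Assumptions 3 and 4, with $\varepsilon\le1$ and $L>2\varepsilon$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity*

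$$\mathcal O\left(\frac\ell{\varepsilon^2}\log\frac{2\ell}\delta\right),\qquad\ell=\log_2\frac L\varepsilon.$$

*Proof.* Let $M=\lceil L/\varepsilon\rceil$ and keep the arms $j/M$ for $j=0,\dots,M$. Every arm is within distance $1/(2M)$ of a kept arm, so the best expectation drops by at most $L/(2M)\le\varepsilon/2$. Apply Theorem 1 to the concave function $j\mapsto f(j/M)$ with accuracy $\varepsilon/2$. Here $m=\lceil\log_2(M+1)\rceil\le\ell+2$. □

Since $\log(2\ell)\le\ell$, the bounds of Theorems 2 and 3 are both $\mathcal O\left(\varepsilon^{-2}(\ell^2+\ell\log(1/\delta))\right)$. These are the bounds given at the end of Section VII of [2] and in Theorem 3 of [2], respectively.

## VII. Conclusion

For $n$ equally spaced 1-subgaussian arms with concave expectations, a three-point search with halving steps is $(\varepsilon,\delta)$-PAC and visits at most $2\lceil\log_2n\rceil+1$ arms. This proves the bound (1) of [2], with $(\log n)^2$ reduced to $\log n\cdot\log\log n$ for large $n$. The bounds for known increments and for a known Lipschitz constant follow from it.

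The proof is short because it does not try to keep the optimal arm. When an arm falls out of reach, its expectation exceeds the current sample mean by at most $3\varepsilon/4$. The current sample mean never decreases, so the errors of different rounds do not add up.
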